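# A Minimax Theorem for Images with Several Edges

Claude

*Autonomous unpublished manuscript*

**Abstract** Starting from Hu's lower bound for Riesz and Bessel transforms, we determine, up to constant factors, the minimax mean square error for recovering a sum of $k$ piecewise $C^2$ layers whose $C^2$ edges may touch or cross. The data are a transform of any order $\alpha>0$ in white noise, and the dimension is 2, 3 or 4. The shearlet rate is the minimax rate if and only if $\alpha<2k-\frac32$. The minimax error is smaller by a power of a logarithm at this threshold, and by a power of the noise level above it. One estimator attains these rates for all $k$ up to any fixed bound.

**Keywords** Bessel transform; Riesz transform; Radon transform; minimax error; super-resolution.

**AMS subject classifications** 62G05, 62C20, 42C40

## 1. Introduction

Tomography and deblurring both ask for an estimate of an image $f$ from data of the form

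$$Y=Kf+\varepsilon W, \tag{1.1}$$

where $K$ is a smoothing operator with values in a Hilbert space, $W$ is Gaussian white noise and $\varepsilon$ is small. For a class $V$ of images, the best possible accuracy is

$$\mathcal M(\varepsilon,V):=\inf_{\hat f}\sup_{f\in V}\mathbb E\|\hat f-f\|_2^2 .$$

Candès and Donoho [3] studied the Radon transform of planar images that are $C^2$ apart from one $C^2$ edge. They showed that curvelet shrinkage attains the optimal exponent $4/5$. Shearlet shrinkage gives the upper bound $\varepsilon^{4/5}\log(1/\varepsilon)$, against the lower bound $\varepsilon^{4/5}(\log(1/\varepsilon))^{-2/5}$ ([4]). Guo and Labate [8] treated the X-ray transform in three dimensions. For Riesz and Bessel transforms of order $\alpha$, Hu and Liu [10] obtained the upper bound $\varepsilon^{2/(3/2+2\alpha)}\log(1/\varepsilon)$. Hu [9] stated the lower bound $\varepsilon^{2/(3/2+2\alpha)}$ for Riesz transforms with $\alpha<\frac12$ and Bessel transforms with $\alpha<2$. However, the edge perturbations in [9] have second derivatives of order $m^{2\alpha/(2\alpha+1)}$ with $m\to\infty$, so they leave every bounded $C^2$ class.

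The question behind these papers is whether the shearlet rate is the true limit of accuracy for images with edges. We show that the answer depends on how many edges there are. Let $\mathcal E_k(A)$ be the class of sums of a $C^2$ background and $k$ layers, each with a $C^2$ intensity and a $C^2$ edge (Definition 2). No separation between the edges is assumed. In the plane, for every operator of order $\alpha>0$ (Definition 1), we prove

$$
\mathcal M(\varepsilon,\mathcal E_k(A))\sim
\begin{cases}
\varepsilon^{2/(3/2+2\alpha)}, & \alpha<2k-\frac32,\\[3pt]
\big(\varepsilon^2/\log(1/\varepsilon)\big)^{1/(3/2+2\alpha)}, & \alpha=2k-\frac32,\\[3pt]
\varepsilon^{2/(2+\alpha)}, & \alpha>\frac12,\ k=1,\\[3pt]
\varepsilon^{2/\left(\frac12+\frac{2k-1}{2k+1}(2\alpha+5)\right)}, & \alpha>2k-\frac32,\ k\ge2 .
\end{cases}
$$

Thus, on $\mathcal E_1(A)$, the bound stated in [9] holds for $\alpha<\frac12$ and fails for Bessel transforms with $\frac12\le\alpha<2$. With a second edge it is sharp in its whole range. For every fixed number of edges it fails under sufficiently strong blur. We also prove that, in every frame, the coefficient risk of shrinkage is at least the shearlet rate, even for one edge.

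Several ingredients have one-dimensional ancestors. The power $2k-1$, and finite differences as worst cases, come from super-resolution of point sources ([1, 5]). Interpolating polynomials are used to compare atomic measures in [13]. The influence of a smooth background on a single blurred change-point is analysed in [7]. Our lower bound is a hypercube argument, as in [3, 9].

The main work is the upper bound for $k\ge2$. Edges can cross and cluster at several scales, the normal derivative of the image jumps together with its value, and a $C^2$ edge is too rough to be followed by a test function in $H^\alpha$. Lemma 5 overcomes these three difficulties.

## 2. Main Theorem

Throughout, $d\in\{2,3,4\}$, $Q=[0,1]^d$ and $H^s=H^s(\mathbb R^d)$. Functions on $Q$ are extended by zero, and $\varepsilon$ is sufficiently small. We write $a\lesssim b$ for $a\le Cb$, where $C$ depends only on $d,k,\alpha,A$ and the constants in Definition 1. We write $a\sim b$ if $a\lesssim b\lesssim a$.

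**Definition 1** A linear operator $K$ from $L^2(Q)$ to a Hilbert space has *order* $\alpha>0$ if $\|Kf\|\sim\|f\|_{H^{-\alpha}}$ for all $f\in L^2(Q)$.

The Bessel transform $B_\alpha$, with multiplier $(1+|\xi|^2)^{-\alpha/2}$, has order $\alpha$. So does the Riesz transform $I_\alpha$, with multiplier $|\xi|^{-\alpha}$, if $\alpha<d/2$. Indeed, the Fourier transform of $f\in L^2(Q)$ is $O(\|f\|_{H^{-\alpha}})$ on $|\xi|\le1$. By the Fourier slice theorem, the Radon transform has order $(d-1)/2$ and the X-ray transform has order $1/2$.

**Definition 2** Let $\mathcal R(A)$ consist of the regions $\Omega=\{\varphi>0\}$ such that $\|\varphi\|_{C^2(\mathbb R^d)}\le A$, the *edge* $\Gamma=\{\varphi=0\}$ lies in $Q$, and $|\nabla\varphi|\ge1/A$ on $\Gamma$. Let $\mathcal E_k(A)$ consist of the functions

$$f=u_0+\sum_{i=1}^k u_i1_{\Omega_i},\qquad \Omega_i\in\mathcal R(A),\quad \operatorname{supp}u_i\subset Q,\quad \|u_i\|_{C^2(\mathbb R^d)}\le A .$$

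Put

$$\alpha_k=2k-\tfrac32,\qquad \theta_k=\max\Big(\frac12,\frac{2k-1}{2k+1}\Big),\qquad \kappa_k=\frac{d+1}2+2\alpha-2(1-\theta_k)(\alpha-\alpha_k)_+ .$$

The minimax rate will be

$$\delta_k(\varepsilon)=\begin{cases}\varepsilon^{2/\kappa_k},&\alpha\ne\alpha_k,\\ \big(\varepsilon^2/\log(1/\varepsilon)\big)^{1/\kappa_k},&\alpha=\alpha_k.\end{cases} \tag{2.1}$$

We abbreviate

$$n=2k,\qquad \delta=\delta_k(\varepsilon),\qquad \ell=\delta^{1/2},\qquad L=c_0\delta^{\theta_k},\qquad N=\lceil\alpha\rceil,$$

where $c_0=c_0(d,k,A)>0$ is a small constant, chosen in Lemmas 5 and 6. Then (2.1) gives

$$\varepsilon^2\ell^{1-d}\sim\begin{cases}\delta^{1+2\alpha},&\alpha<\alpha_k,\\ \delta^{2n-2}\log(1/\delta),&\alpha=\alpha_k,\\ \delta^{2n-2}L^{2(\alpha-\alpha_k)},&\alpha>\alpha_k.\end{cases} \tag{2.2}$$

Since $2n-2=1+2\alpha_k$, in all three cases $\varepsilon^2\ell^{-2\alpha}\lesssim\ell^{d-1}\delta$.

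We need six lemmas. The first collects known facts.

**Lemma 1**

(a) (Assouad; see [12].) Let $f_\xi$, $\xi\in\{\pm1\}^m$, be images, and let $Q_1,\dots,Q_m$ be disjoint sets such that $f_\xi|_{Q_j}$ depends only on $\xi_j$. Suppose that $\|f_\xi-f_{\xi'}\|^2_{L^2(Q_j)}\ge a$ and $\|K(f_\xi-f_{\xi'})\|\le C\varepsilon$ whenever $\xi,\xi'$ differ only at $j$. Then $\mathcal M(\varepsilon,\{f_\xi\})\ge c\,ma$, where $c=c(C)>0$.

(b) ([11].) A bounded subset of $C^2([0,1]^r)$ has a $t$-net in the supremum norm with at most $\exp(Ct^{-r/2})$ elements, for $0<t<1$.

(c) ([2].) Let $Z$ be a centred Gaussian vector in a Hilbert space, with $\mathbb E|Z|^2\le a^2$ and $\mathbb E\langle Z,v\rangle^2\le b^2|v|^2$ for all $v$. Then $\mathbb P(|Z|>a+tb)\le e^{-t^2/2}$.

(d) If the supports of the functions $\phi_j$ have bounded overlap, then $\|\sum\phi_j\|_{H^\alpha}^2\lesssim\sum\|\phi_j\|_{H^\alpha}^2$.

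Part (d) follows from the Cauchy–Schwarz inequality inside the Sobolev–Slobodeckij integrals.

The next lemma gives a polynomial whose derivative selects one cluster of points.

**Lemma 2** There is $M_0=M_0(n)\ge5$ with the following property. Let $0<g\le s$. Let $\mathcal I$ be a disjoint union $\mathcal I_0\cup\mathcal I_1\cup\mathcal I_2$ with $|\mathcal I|\le n$ and $\mathcal I_0\neq\emptyset$, and put $n_1=|\mathcal I_0\cup\mathcal I_1|$. Consider the $\zeta\in\mathbb C^{\mathcal I}$ with

$$|\zeta_i|<3g\ \ (i\in\mathcal I_0),\qquad 5g<|\zeta_i|<3s\ \ (i\in\mathcal I_1),\qquad |\zeta_i|>M_0s\ \ (i\in\mathcal I_2).$$

There is a polynomial $P(y)=P(y;\zeta)$ of degree at most $2n$, holomorphic in $\zeta$ and real for real $\zeta$, such that

$$P'(\zeta_i)=1_{\{i\in\mathcal I_0\}}\quad(i\in\mathcal I),\qquad P(\zeta_i)=0\quad(i\in\mathcal I_2).$$

Moreover, for $t\ge s$ and complex $|y|\le t$,

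$$|P(y)|\le C(n)\,t\,(t/g)^{n_1-1}\prod_{i\in\mathcal I_2}(1+t/|\zeta_i|)^2. \tag{2.3}$$

**Proof.** By scaling, assume $s=1$. Put

$$\Pi_0(y)=\prod_{i\in\mathcal I_0\cup\mathcal I_1}(y-\zeta_i),\qquad \Pi(y)=\prod_{i\in\mathcal I_2}(1-y/\zeta_i)^2,$$

$$R_0(y)=\frac1{2\pi\mathrm i}\oint_{|z|=4g}\frac{\Pi_0(z)-\Pi_0(y)}{(z-y)\,\Pi_0(z)}\,dz .$$

The polynomial $R_0$ has degree less than $n_1$. By Cauchy's formula, $R_0(\zeta_i)$ is $1$ for $i\in\mathcal I_0$ and $0$ for $i\in\mathcal I_1$. Its coefficients are $O(g^{1-n_1})$, because $|\Pi_0|\ge g^{n_1}$ on the contour.

Consider the map $R\mapsto(\Pi R)'\bmod\Pi_0$ from $\{\deg R\le n_1,\ R(0)=0\}$ to the polynomials of degree less than $n_1$. The polynomial $\Pi_0$ is monic with bounded coefficients, and $\Pi-1$ has coefficients $O(1/M_0)$. So this map differs from the isomorphism $R\mapsto R'$ by $O(1/M_0)$. For large $M_0$ it has a uniformly bounded inverse, holomorphic in $\zeta$. Let $R$ be the preimage of $R_0$ and take $P=\Pi R$. ∎

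Cover $Q$ by a grid of cubes $S$ of side $\ell$. Let $z_S$ be the centre of $S$, and let $D_S$ be the ball of radius $3\ell$ about $z_S$. A *plane function* is an affine function with unit gradient. For fixed $S$ we use the pseudometric

$$\rho(\lambda,\lambda')=\min_\pm\sup_{D_S}|\lambda\pm\lambda'|$$

on plane functions. In Cartesian coordinates $(x,y)\in\mathbb R^{d-1}\times\mathbb R$ with origin in $D_S$ and $\lambda=y$, one has

$$\rho(\lambda,\lambda')\le12\sup_{|x|\le\ell}|\lambda'(x,0)|. \tag{2.4}$$

To see this, write $\pm\lambda'=ay+b\cdot x+c$ with $a\ge0$. Then $0\le1-a\le|b|$, and the supremum equals $\ell|b|+|c|$.

A *chart* is a set of $O(\ell^{1-d})$ pairs $(S,\lambda)$, with distinct cubes $S$ and plane functions $\lambda$.

**Lemma 3** (a) The class $\mathcal E_k(A)$ has a $C\ell$-net $\mathcal N$ in $L^2$ with $\log|\mathcal N|\lesssim\ell^{1-d}$.

(b) There is a family $\mathcal P$ of charts with $\log|\mathcal P|\lesssim\ell^{1-d}$ and the following property. For each $\{\varphi>0\}\in\mathcal R(A)$, one chart in $\mathcal P$ contains, for every $S$ with $D_S\cap\Gamma\ne\emptyset$, a pair $(S,\lambda)$ such that

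$$|\partial^\nu(a_S\varphi-\lambda)|\lesssim\ell^{2-|\nu|}\quad\text{on }D_S,\qquad|\nu|\le2, \tag{2.5}$$

for some real $a_S\ne0$.

**Proof.** By the implicit function theorem there is a finite list of boxes, depending only on $d$ and $A$, with this property. For each $\Omega\in\mathcal R(A)$, the cube $Q$ is covered by listed boxes in which $\Omega$ is empty, is everything, or is one side of a $C^2$-bounded graph over a face.

Lemma 1(b) therefore gives $\mathcal R^*\subset\mathcal R(A)$ with $\log|\mathcal R^*|\lesssim\ell^{1-d}$ such that every $\Omega$ has an approximant $\Omega^*\in\mathcal R^*$ with $|(\Omega\triangle\Omega^*)\cap Q|\lesssim\delta$ and with $\Gamma$ within $2\delta$ of $\Gamma^*$. The intensities $u_i$ have an $\ell$-net of logarithmic size $O(\ell^{-d/2})$, and $d/2\le d-1$. This proves (a).

To each $\Omega^*$ assign the following chart. For each $S$ such that the doubled ball $2D_S$ meets $\Gamma^*$, choose $\lambda$ vanishing on the tangent plane of $\Gamma^*$ at a point of $2D_S$.

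Now let $z\in\Gamma\cap D_S$. By Taylor's formula, (2.5) holds for the plane function $\lambda_0$ tangent to $\Gamma$ at $z$. Every point of $\{\lambda_0=0\}$ within $\ell$ of $z$ is within $O(\delta)$ of $\Gamma$, hence of $\Gamma^*$, hence of $\{\lambda=0\}$. By (2.4), $\rho(\lambda_0,\lambda)\lesssim\delta$. So (2.5) holds for $\lambda$ as well. ∎

We now fix three constants that depend only on $d$ and $n$.

- An affine function on a ball is below $t$ times its maximum modulus only on a fraction $O(t)$ of the ball. Choose $\eta\in(0,1)$ such that any $n$ affine functions on a ball of $\mathbb R^{d-1}$ have a common point where each has at least $12\eta$ times its maximum modulus.
- Put $M=2M_0/\eta$.
- Choose $C_0\ge2$ such that, given any $n^2$ numbers, every interval $[t,C_0t]$ contains a power of two $g$ with none of the numbers in $(g,Mg]$. This is possible because each number excludes at most $1+\log_2M$ powers of two.

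Next we define the test functions. Let $\mathcal G$ be the set of powers of two in $[\delta/c_0,c_0\ell]$. For $g\in\mathcal G$ put

$$w=\begin{cases}g,&\alpha<\alpha_k,\\ \max(g,L),&\alpha\ge\alpha_k,\end{cases}\qquad 
\mathcal T=\begin{cases}\{w\},&\alpha\ne\alpha_k,\\ \{w,\frac w2,\frac w4,\dots\}\cap[\sqrt{gw},w],&\alpha=\alpha_k.\end{cases}$$

Thus $g\le w\le c_0\ell$. Fix $\chi_0\in C_c^\infty(-3,3)$ equal to $1$ on $[-2,2]$, and set

$$\chi(y)=\frac1{|\mathcal T|}\sum_{t\in\mathcal T}\chi_0\Big(\frac y{C_0t}\Big),\qquad q_j=g^{1-n}\min_{t\in\mathcal T}t^{n-j},\qquad \omega_p=(1+|p|)^{-2}\Big(1+\frac{|p|w}\ell\Big)^{-N}.$$

For each pair $(S,\lambda)$ such that $\{\lambda=0\}$ meets $S$, fix Cartesian coordinates with origin in $S$ and $y=\lambda$. For $0\le j\le2n$ and $p\in\mathbb Z^{d-1}$ define

$$\phi_{j,p}(x,y)=\ell^{1-d}\beta_p(x)\gamma_j(y),$$

$$\beta_p(x)=\omega_p\,\chi_0(|x|/\ell)\operatorname{cas}(p\cdot x/\ell),\qquad \gamma_j(y)=q_j\,(y^j\chi(y))''.$$

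Here $\operatorname{cas}=\cos+\sin$, so the functions $\operatorname{cas}(p\cdot x)$ form a real orthogonal basis on $(-\pi,\pi)^{d-1}$. For a linear functional $u$ put

$$Z(u;S,\lambda,g)^2=\sum_{j,p}u(\phi_{j,p})^2 ,$$

and put $Z=0$ if $\{\lambda=0\}$ misses $S$. A function $u\in L^2$ acts by $u(\phi)=\langle u,\phi\rangle$.

Let $\phi_S\ge0$ be a rescaled fixed smooth bump, supported in $S$ and of integral one. Put $\Theta u=(\ell^{d/2}u(\phi_S))_S$. Let $\mathcal V$ be the set of Euclidean unit vectors in the directions of the nonzero vectors $\Theta(f-\tilde f)$, $f,\tilde f\in\mathcal N$. Our estimator will use the seminorm

$$\|u\|_{(k)}^2=\max_{v\in\mathcal V}|v\cdot\Theta u|^2+\max_{\pi\in\mathcal P}\sum_{(S,\lambda)\in\pi}\ \sum_{g\in\mathcal G}\ell^{d-1}g\,Z(u;S,\lambda,g)^2. \tag{2.6}$$

By Definition 1, $|\langle f,\phi\rangle|\lesssim\|Kf\|\,\|\phi\|_{H^\alpha}$. The Riesz representation theorem gives a bounded linear map $T$ on $H^\alpha$ with $\langle Kf,T\phi\rangle=\langle f,\phi\rangle$. Hence we observe

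$$\tilde Y(\phi):=\langle Y,T\phi\rangle=\langle f,\phi\rangle+\varepsilon\,\Xi(\phi),$$

where $\Xi$ is a centred linear Gaussian process with $\mathbb E\,\Xi(\phi)^2\lesssim\|\phi\|_{H^\alpha}^2$.

**Lemma 4** For some constant $C$, $\ \mathbb P\big(\|\varepsilon\Xi\|_{(k)}^2>C\delta\big)\le\exp(-\ell^{1-d})$.

**Proof.** Since $N\ge\alpha$ and $w\le\ell$,

$$\|\beta_p\|_2^2+w^{2\alpha}\|\beta_p\|_{H^\alpha}^2\lesssim\ell^{d-1}(1+|p|)^{-4}.$$

With $\gamma_j^0=(y^j\chi_0(y/C_0))''$, we can write

$$\gamma_j(y)=\frac1{|\mathcal T|}\sum_{t\in\mathcal T}b_t\,t^{\alpha-1/2}\gamma_j^0(y/t),\qquad 0<b_t\le g^{1-n}t^{\alpha_k-\alpha}=g^{1-n}w^{\alpha_k-\alpha}.$$

By Plancherel's formula, the dilates $t^{\alpha-1/2}\gamma_j^0(\cdot/t)$ at scales $t\le t'$ have inner product $O((t/t')^{\alpha+1/2})$ in $\dot H^\alpha(\mathbb R)$. Their $L^2$ norms are $O(t^\alpha)$. Therefore

$$\|\gamma_j\|_{\dot H^\alpha}^2+w^{-2\alpha}\|\gamma_j\|_2^2\lesssim g^{2-2n}w^{2(\alpha_k-\alpha)}/|\mathcal T|.$$

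Now $\|\beta\gamma\|_{H^\alpha}^2\lesssim\|\beta\|_{H^\alpha}^2\|\gamma\|_2^2+\|\beta\|_2^2\|\gamma\|_{\dot H^\alpha}^2$, and $\sum_p(1+|p|)^{-4}<\infty$ because $d\le4$. So

$$\varepsilon^2\sum_{j,p}\|\phi_{j,p}\|_{H^\alpha}^2\lesssim\varepsilon^2\ell^{1-d}g^{2-2n}w^{2(\alpha_k-\alpha)}/|\mathcal T|.$$

By (2.2), the right side is $O((\delta/g)^{1+2\alpha})$ if $\alpha<\alpha_k$, and $O((\delta/g)^{2n-2})$ if $\alpha>\alpha_k$. If $\alpha=\alpha_k$, it is $O((\delta/g)^{2n-2}\log(g/\delta))$, because

$$\log(1/\delta)\lesssim\log(L/\delta)\le\log(w/g)+\log(g/\delta)\lesssim|\mathcal T|\log(g/\delta).$$

In every case, summation over $g$ gives, for each pair $(S,\lambda)$,

$$\varepsilon^2\sum_{g\in\mathcal G}\ell^{d-1}g\sum_{j,p}\|\phi_{j,p}\|_{H^\alpha}^2\lesssim\ell^{d-1}\delta. \tag{2.7}$$

Fix a chart. For $u=\varepsilon\Xi$, the corresponding sum in (2.6) is the squared norm of a Gaussian vector. By (2.7), its mean is $O(\delta)$.

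Test functions belonging to different cubes have supports of bounded overlap. Apply Lemma 1(d) between cubes, and the Cauchy–Schwarz inequality with (2.7) within each cube. This shows that the vector has variance $O(\ell^{d-1}\delta)$ in every unit direction. Lemma 1(d) also shows that $v\cdot\Theta(\varepsilon\Xi)$ has variance $\lesssim\varepsilon^2\ell^{-2\alpha}\lesssim\ell^{d-1}\delta$.

Use Lemma 1(c) with $t$ a large multiple of $\ell^{(1-d)/2}$, and take a union bound over $\mathcal P$ and $\mathcal V$. ∎

We turn to the deterministic part. Let $F=f-\tilde f$ with $f,\tilde f\in\mathcal E_k(A)$, and fix a chart for each of the $n$ edges. For a cube $S$, let $\mathcal I$ index the edges that meet $D_S$, and let $\lambda_i$ be their plane functions. Rescale $\varphi_i$ so that (2.5) holds with $a_S=1$. Almost everywhere on $D_S$,

$$F=V_0+\tfrac12\sum_{i\in\mathcal I}V_i\operatorname{sgn}\varphi_i,\qquad \|V_0\|_{C^2},\ \|V_i\|_{C^2}\lesssim1. \tag{2.8}$$

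Call $g>0$ *clean* if no distance $\rho(\lambda_i,\lambda_j)$ lies in $(g,Mg]$. In that case $\rho\le g$ is an equivalence relation, and we call its classes *clusters*.

Given a cluster $\mathcal I_0$, choose a representative $o\in\mathcal I_0$. Changing the sign of a triple $(\varphi_i,\lambda_i,V_i)$ preserves (2.8). Keeping $\lambda_o$ fixed, choose these signs so that

$$\rho_i:=\rho(\lambda_o,\lambda_i)=\sup_{D_S}|\lambda_i-\lambda_o|\qquad(i\in\mathcal I).$$

The *jump* of the cluster is $J=\sum_{i\in\mathcal I_0}V_i(z_S)$.

**Lemma 5** If $g\in\mathcal G$ is clean and $\{\lambda_o=0\}$ meets $S$, then

$$|J|\lesssim\delta/g+Z(F;S,\lambda_o,g).$$

**Proof.** *Step 1: a box in which the edges are nearly level.* Use the coordinates attached to $(S,\lambda_o)$. The constants in this step do not depend on $c_0$.

By (2.4) and the choice of $\eta$, there is $x_0$ with $|x_0|\le\ell$ such that the numbers $\zeta_i^0=-\lambda_i(x_0,0)$ satisfy

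$$\eta\rho_i\le|\zeta_i^0|\le\rho_i\qquad(i\in\mathcal I).$$

Put $r_i=\max(g,|\zeta_i^0|)$ and $X=\{|x-x_0|<\eta\ell/20\}$. For small $c_0$, the box $2X\times[-5C_0w,5C_0w]$ lies in $D_S$. We have $|\nabla(\lambda_i-y)|\le\rho_i/(3\ell)$ and $|\varphi_i-\lambda_i|\le C\delta\le Cc_0g$. So, for small $c_0$,

$$|\varphi_i(x,y)-(y-\zeta_i^0)|\le r_i/20\quad\text{in this box.}$$

If $|\zeta_i^0|>4C_0w$, then $\varphi_i$ has constant sign on $X\times[-3C_0w,3C_0w]$. We work only on this smaller box, so we absorb such terms into $V_0$ and remove their indices from $\mathcal I$. No index of $\mathcal I_0$ is removed.

For the remaining indices, $\rho_i\le4C_0w/\eta$. Hence $|\partial_y\varphi_i-1|\le\frac12$ for small $c_0$, and the edge is a graph $y=h_i(x)$ over $2X$ with $|h_i-\zeta_i^0|\le r_i/20$. Let $y=h_i^0(x)$ be the plane $\{\lambda_i=0\}$. By (2.5), $|\partial^\nu(h_i-h_i^0)|\lesssim\ell^{2-|\nu|}$ for $|\nu|\le2$. Multiplying by a cutoff, we obtain $\tilde h_i\in C_c^2(\mathbb R^{d-1})$ with the same bounds and equal to $h_i-h_i^0$ on $X$.

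Let $\varrho$ be a real kernel whose Fourier transform $\hat\varrho\in C_c^\infty$ equals $1$ near $0$. Write $\varrho_w=w^{1-d}\varrho(\cdot/w)$, and put

$$\bar h_i=h_i^0+\varrho_w*\tilde h_i,\qquad e_i=h_i-\bar h_i .$$

Then, on $X$,

$$|e_i|\lesssim w^2,\qquad e_i=\Delta v_i,\qquad \|v_i\|_\infty\lesssim w^4. \tag{2.9}$$

The first bound follows from Taylor's formula. For the others, take $v_i=w^4G_w*\Delta\tilde h_i$, where $\hat G=(1-\hat\varrho)|\xi|^{-4}$. All derivatives of $\hat G$ are integrable on $\mathbb R^{d-1}$, so $G\in L^1$.

Since $w^2\le c_0^2\delta$, $r_i\ge\ell^2$ and $|\nabla h_i^0|\lesssim r_i/\ell$, we also have, on $X$,

$$|\bar h_i-\zeta_i^0|\le r_i/10,\qquad |\partial^\nu\bar h_i|\lesssim r_i\,\mu_{|\nu|}\quad(|\nu|\ge1), \tag{2.10}$$

where $\mu_m=\ell^{-m}(\ell/w)^{(m-2)_+}$. Note that $\mu_m\mu_{m'}\le\mu_{m+m'}$.

*Step 2: the interpolating function.* Choose a clean $s\in[\sqrt{gw},C_0\sqrt{gw}]$. Put

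$$\mathcal I_1=\{i\in\mathcal I:g<\rho_i\le s\},\qquad \mathcal I_2=\{i\in\mathcal I:\rho_i>s\}.$$

Both $g$ and $s$ are clean, and $\eta M=2M_0$. Hence Lemma 2 applies throughout the polydisc $|\zeta_i-\zeta_i^0|\le r_i/2$. Define

$$U(x,y)=\chi(y)\,P(y;\bar h(x)).$$

Observe that $\chi=1$ on $[-2s,2s]$ and $|\chi^{(m)}(y)|\lesssim|y|^{-m}$.

For $s\le t\lesssim w$, each factor of the product in (2.3) is $\lesssim t^2/s^2\lesssim t/g$. So, on the polydisc,

$$|P(y)|\lesssim t\,(t/g)^{n-1}\qquad(|y|\le t,\ \ \sqrt{gw}\le t\lesssim w). \tag{2.11}$$

Put $t_i=\max(s,|\zeta_i^0|)$ and $\Lambda=g^{-1}(w/g)^{(n-3)_+}$. We claim that $|P(y)|\lesssim t_i^2\Lambda$ for $|y|\le2t_i$.

- If $i\in\mathcal I_2$, the $i$th factor in (2.3) is bounded. Thus $|P|\lesssim t_i(t_i/g)^{n-2}\lesssim t_i^2\Lambda$.
- Otherwise $t_i=s$, and (2.11) gives $|P|\lesssim s^2g^{-1}(w/g)^{(n-2)/2}$. This suffices, since $(n-2)/2\le(n-3)_+$ for even $n$.

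Cauchy's estimates in $y$ and $\zeta$, together with (2.10), now give

$$|\partial_x^\nu\partial_y^mU|\lesssim\ell^{-|\nu|}t_i^{2-m}\Lambda\qquad(x\in X,\ \ |y-\zeta_i^0|\le r_i/2,\ \ |\nu|\le2,\ \ m\le4). \tag{2.12}$$

*Step 3: the test function.* Let $\psi\ge0$ be a rescaled fixed smooth bump, supported in $X$ and of integral one. Put $\phi=\psi(x)U_{yy}(x,y)$, and write $P(y;\bar h(x))=\sum_jP_j(x)y^j$.

By (2.11), Cauchy's estimates and (2.10), we have $|\partial^\nu P_j|\lesssim q_j\mu_{|\nu|}$. Regard $\ell^{d-1}\psi P_j/q_j$ as a compactly supported function of $x/\ell\in(-\pi,\pi)^{d-1}$. Its derivatives of order at most $2$ are $O(1)$, and those of order $N+2$ are $O((\ell/w)^N)$. Also

$$\omega_p^{-1}\lesssim1+|p|^2+(w/\ell)^N|p|^{N+2}.$$

Expand this function in a Fourier series and multiply by $\chi_0(|x|/\ell)$, which is $1$ on $X$. Parseval's identity gives $\phi=\sum a_{j,p}\phi_{j,p}$ with $\sum a_{j,p}^2\lesssim1$. Hence

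$$|\langle F,\phi\rangle|\lesssim Z(F;S,\lambda_o,g). \tag{2.13}$$

*Step 4: the test function recovers the jump.* On the support of $\phi$, the function $F$ is a $C^2$-bounded function plus $\sum V_i1_{\{y>h_i(x)\}}$. Two integrations by parts in $y$ give

$$\langle F,\phi\rangle=\sum_{i\in\mathcal I}\int\psi(x)\big[(\partial_yV_i)U-V_iU_y\big](x,h_i(x))\,dx+O\big(w\sup|U|\big).$$

By (2.11), the last term is $O(w^2(w/g)^{n-1})$.

For $i\notin\mathcal I_2$, (2.11) gives $|U(x,h_i)|\lesssim s(s/g)^{n-1}\lesssim g(w/g)^{n/2}$. For $i\in\mathcal I_2$, both $U$ and $U_y$ vanish at $y=\bar h_i$. So $|U(x,h_i)|\lesssim w^4\Lambda$ by (2.9) and (2.12).

For every $i$, Lemma 2 and Taylor's formula give

$$U_y(x,h_i)=1_{\{i\in\mathcal I_0\}}+U_{yy}(x,\bar h_i)\,e_i+O(w^4\Lambda/\delta),$$

where we used $t_i\ge\delta$. The first term contributes $-J+O(\ell)$ to $\langle F,\phi\rangle$. For the second, put

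$$\Psi_i(x)=\psi(x)V_i(x,h_i(x))U_{yy}(x,\bar h_i(x)).$$

This function is in $C_c^2(X)$, and $\|\Delta\Psi_i\|_1\lesssim\ell^{-2}\Lambda$ by (2.10) and (2.12). By (2.9),

$$\Big|\int\Psi_ie_i\Big|=\Big|\int v_i\,\Delta\Psi_i\Big|\lesssim w^4\Lambda/\delta .$$

Collecting these estimates,

$$\frac g\delta\,\big|J+\langle F,\phi\rangle\big|\lesssim\frac{g\ell}\delta+\frac{w^{n+1}}{\delta g^{n-2}}+\frac{g^2}\delta\Big(\frac wg\Big)^{n/2}+\frac{w^4}{\delta^2}\Big(\frac wg\Big)^{(n-3)_+}.$$

If $w=g$ or $n=2$, each term is at most $1$, because $g\le w\le\ell$. Otherwise $n\ge4$, $w=L$ and $L^{n+1}\le\delta^{n-1}$. The first term is still at most $1$. Since $g\ge\delta$, the second and fourth are at most $L^{n+1}/\delta^{n-1}\le1$. The third is at most $(L^n/\delta^{n-2})^{1/2}\le(\delta/L)^{1/2}\le1$. Together with (2.13), this proves the lemma. ∎

**Lemma 6** For all $f,\tilde f\in\mathcal E_k(A)$,

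$$\|f-\tilde f\|_2^2\lesssim\delta+\|f-\tilde f\|_{(k)}^2 .$$

**Proof.** Let $F=f-\tilde f$. Since $0\le\phi_S\lesssim\ell^{-d}$ and $\int\phi_S=1$,

$$\|F\|_2^2\lesssim|\Theta F|^2+\sum_S\inf_{c\in\mathbb R}\int_S|F-c|^2 .$$

Let $F^*$ be a difference of two elements of $\mathcal N$ with $\|F-F^*\|_2\lesssim\ell$. The map $\Theta$ is bounded on $L^2$. Testing against the direction of $\Theta F^*$, if this vector is nonzero, gives $|\Theta F|\le\|F\|_{(k)}+C\ell$.

If no edge meets $D_S$, then $F$ is Lipschitz on $S$, and $S$ contributes $O(\ell^{d+2})$ to the sum. These cubes contribute $O(\delta)$ in total.

For any other cube, use (2.8) and put

$$F_0=V_0(z_S)+\tfrac12\sum_{i\in\mathcal I}V_i(z_S)\operatorname{sgn}\lambda_i,\qquad \tau(z)=\min_{i\in\mathcal I}|\lambda_i(z)|.$$

On $S$ we have $\tau\lesssim\ell$, and

$$|\{z\in S:\tau(z)\le t\}|\le C(d,n)\,\ell^{d-1}t. \tag{2.14}$$

By (2.5) and (2.14), $\int_S|F-F_0|^2\lesssim\ell^{d-1}\delta$. For small $c_0$, (2.14) also provides $z_0\in S$ with $\tau(z_0)>c_0\ell$.

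Let $z\in S$ satisfy $\tau(z)\ge2C_0\delta/c_0$. There is a clean $g\in\mathcal G$ with $g<\tau(z)\lesssim g$. At each of $z$ and $z_0$, the oriented plane functions of a cluster all have the sign of its representative. So $|F_0(z)-F_0(z_0)|$ is at most the sum of $|J|$ over the clusters whose representative plane separates $z$ from $z_0$. These planes meet $S$, so Lemma 5 applies.

By (2.14), the points assigned to a given $g$ have measure $O(\ell^{d-1}g)$, and the unassigned points have measure $O(\ell^{d-1}\delta)$. Therefore

$$\int_S|F-F_0(z_0)|^2\lesssim\ell^{d-1}\delta+\sum_{g\in\mathcal G}\ell^{d-1}g\Big[\frac{\delta^2}{g^2}+\sum_{i\in\mathcal I}Z(F;S,\lambda_i,g)^2\Big].$$

There are $O(\ell^{1-d})$ such cubes, and $\sum_g\delta^2/g\lesssim\delta$. All the pairs $(S,\lambda_i)$ come from $n$ charts of $\mathcal P$. Summation over $S$ finishes the proof. ∎

We can now state and prove the main result.

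**Theorem** Let $d\in\{2,3,4\}$, let $K$ have order $\alpha>0$, and let $A\ge A_0$, where $A_0$ is an absolute constant. Then, for every fixed $k\ge1$,

$$\mathcal M(\varepsilon,\mathcal E_k(A))\sim\delta_k(\varepsilon)\qquad(\varepsilon\to0),$$

with $\delta_k$ given by (2.1). Moreover, for every $k_0$ there is one estimator $\hat f$, depending on $K,\alpha,A,\varepsilon$ and $k_0$, such that

$$\sup_{f\in\mathcal E_k(A)}\mathbb E\|\hat f-f\|_2^2\le C\,\delta_k(\varepsilon)\qquad\text{for all }k\le k_0,$$

where $C$ does not depend on $\varepsilon$.

**Proof.** *Upper bound.* Put

$$\|u\|_*=\max_{k\le k_0}\delta_k^{-1/2}\|u\|_{(k)}.$$

For fixed $\varepsilon$, this seminorm is continuous on $L^2$ by (2.7). By Lemma 4 there is $C_*$ such that the event $\|\varepsilon\Xi\|_*\le C_*$ fails with probability smaller than any power of $\varepsilon$.

Fix an $L^2$-dense sequence in each class $\mathcal E_k(A)$. Let $\hat k\le k_0$ be the least index whose sequence contains some $\tilde f$ with $\|\tilde Y-\tilde f\|_*\le C_*+1$. Let $\hat f$ be the first such element of that sequence. If there is no such index, put $\hat f=0$.

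Suppose $f\in\mathcal E_k(A)$ and the event above occurs. Then $\hat k\le k$, so $\hat f\in\mathcal E_k(A)$, and $\|\hat f-f\|_*\le2C_*+1$. Lemma 6 gives $\|\hat f-f\|_2^2\le C\delta_k$. The loss is always bounded, so the complementary event contributes $o(\delta_k)$.

*Lower bound.* Let $z^*$ be the centre of $Q$. Near a point of the sphere $|z-z^*|=\frac14$, use angular coordinates $x\in\mathbb R^{d-1}$ and the radial coordinate $y=|z-z^*|-\frac14$. For functions supported in a fixed compact part of this patch, the $L^2$, $C^2$ and $H^{-\alpha}$ norms in the two coordinate systems are equivalent.

Let $h$ be supported in a fixed small cube of the $x$-space, with $\|h\|_{C^2}\le1$ and $\|h\|_\infty$ small. Replacing the boundary $y=0$ of the ball by $y=h(x)$ gives a region $\Omega(h)\in\mathcal R(A_0)$, for an absolute constant $A_0$. Fix $u\in C_c^\infty((0,1)^d)$ equal to $1$ on $|z-z^*|\le\frac13$.

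Take a nonzero $b\in C_c^\infty((0,1)^{d-1})$ with $\|b\|_{C^2}\le1/n$. Choose $m\sim\ell^{1-d}$ disjoint cubes $x_j+(0,\ell)^{d-1}$ in the fixed cube, and put

$$h_j(x)=\delta\,b\Big(\frac{x-x_j}\ell\Big),\qquad h_\xi=\sum_{j=1}^m\xi_jh_j\qquad(\xi\in\{\pm1\}^m).$$

With $s_i=i-\frac{n-1}2$, define

$$\psi_j(x,y)=\sum_{i=0}^{n-1}(-1)^i\binom{n-1}i1_{\{y<s_ih_j(x)\}} .$$

This function is supported in $|y|\lesssim\delta$, and $|\psi_j|\ge1$ on a set of measure $\gtrsim\ell^{d-1}\delta$. Its Fourier transform in $y$ satisfies

$$|\mathcal F_y\psi_j(x,\tau)|=|2\sin(h_j(x)\tau/2)|^{n-1}/|\tau|. \tag{2.15}$$

Choose a real $\varrho\in C_c^\infty(-1,1)$ with $\hat\varrho(\tau)=1+O(|\tau|^N)$. Let $v_j$ be the convolution of $\psi_j$ in $y$ with $L^{-1}\varrho(\cdot/L)$. The $H^{-\alpha}$ weight is at most $|\tau|^{-2\alpha}$, so

$$\|\psi_j-v_j\|_{H^{-\alpha}}^2\lesssim\ell^{d-1}\int_0^\infty\min(1,\delta\tau)^{2n-2}\min(1,L\tau)^{2N}\tau^{-2-2\alpha}\,d\tau .$$

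Split the integral at $1/L$ and $1/\delta$, and use (2.2). This gives

$$\|\psi_j-v_j\|_{H^{-\alpha}}^2\lesssim\ell^{d-1}\Big(\delta^{2n-2}L^{2(\alpha-\alpha_k)}+\delta^{2n-2}\int_{1/L}^{1/\delta}\tau^{2(\alpha_k-\alpha)}\frac{d\tau}\tau+\delta^{1+2\alpha}\Big)\lesssim\varepsilon^2. \tag{2.16}$$

As a function of $y/L$, $v_j$ is a difference of order $n-1$, with step $h_j/L$, of a fixed smooth function. Hence

$$v_j=(h_j/L)^{n-1}V(h_j/L,\,y/L),$$

where $V$ is fixed and is bounded together with its derivatives. Since $\delta\le L\le\ell$,

$$\|v_j\|_\infty\lesssim(\delta/L)^{n-1}\to0,\qquad \|v_j\|_{C^2}\lesssim\delta^{n-1}L^{-n-1}. \tag{2.17}$$

First let $k\ge2$. Then $\delta^{n-1}L^{-n-1}\sim1$, so the functions $v_j$ can be placed in the background. For a small constant $c>0$, the images

$$f_\xi=c\,u\sum_{\substack{0\le i\le n-1\\ i\text{ even}}}\binom{n-1}i1_{\Omega(s_ih_\xi)}-\frac c2\sum_{j=1}^m\xi_jv_j \tag{2.18}$$

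have $k$ layers and belong to $\mathcal E_k(A)$. We have $-s_i=s_{n-1-i}$, and $i\mapsto n-1-i$ exchanges even and odd indices. So changing $\xi_j$ changes $f_\xi$ by $\pm c(\psi_j-v_j)$. By (2.17), $\|\psi_j-v_j\|_2^2\gtrsim\ell^{d-1}\delta$. Lemma 1(a) and (2.16) give

$$\mathcal M(\varepsilon,\mathcal E_k(A))\gtrsim m\,\ell^{d-1}\delta\sim\delta .$$

For $k=1$, omit the last sum in (2.18). The same argument applies once we show that $\|v_j\|_{H^{-\alpha}}\lesssim\varepsilon$. Define signs $\epsilon_r$ by

$$\prod_{i=0}^{N-1}(1-z^{2^i})=\sum_{r=0}^{2^N-1}\epsilon_rz^r .$$

Take $b=\sum_r\epsilon_rb_r$, where the $b_r$ are disjointly supported, equally spaced translates of one bump in the direction $x_1$. The functions $\psi_j$ and $v_j$ are odd in $h_j$. So $v_j$ is an $N$-fold difference in $x_1$, with steps $O(\ell)$, of a function whose squared $L^2$ norm is $O(\ell^d(\delta/\ell)^2)$. Here we used (2.17) and $L\sim\ell$. Since $N\ge\alpha$, such a difference operator has norm $O(\ell^\alpha)$ from $L^2$ to $H^{-\alpha}$. Thus

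$$\|v_j\|_{H^{-\alpha}}^2\lesssim\ell^{d-1}\delta^2L^{2\alpha-1}.$$

This is the first term in (2.16), so it is $O(\varepsilon^2)$. The theorem is proved. ∎

The same perturbations show that the shearlet rate is a lower bound for the coefficient risk of shrinkage, for every order $\alpha$ and in every frame. The quantity $R$ in the proof is the ideal risk of [6].

**Proposition** Let $d,K,\alpha,A$ be as in the Theorem. Let $\phi_\iota=K^*w_\iota$ be a countable family, possibly depending on $\varepsilon$, with $\sum_\iota\langle F,\phi_\iota\rangle^2\ge\|F\|_2^2$ for all $F\in L^2(Q)$. Then, for any measurable factors $t_\iota(Y)\in[0,1]$,

$$\sup_{f\in\mathcal E_1(A)}\mathbb E\sum_\iota\big(t_\iota(Y)\langle Y,w_\iota\rangle-\langle f,\phi_\iota\rangle\big)^2\gtrsim\varepsilon^{4/(d+1+4\alpha)}.$$

The constant depends neither on the family nor on the factors.

**Proof.** Put $\sigma_\iota=\varepsilon\|w_\iota\|$ and $R(F)=\sum_\iota\min(\langle F,\phi_\iota\rangle^2,\sigma_\iota^2)$.

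Suppose $\vartheta=\langle f,\phi_\iota\rangle\ge0$. With probability at least $0.15$, $\langle Y,w_\iota\rangle\le\vartheta-\sigma_\iota$, and then the shrunken coefficient misses $\vartheta$ by at least $\min(\vartheta,\sigma_\iota)$. The case $\vartheta<0$ is symmetric. So the risk at $f$ is at least $0.15\,R(f)$.

Take the least $k$ with $\alpha_k>\alpha$, so that $\delta=\varepsilon^{4/(d+1+4\alpha)}$, and use the corresponding functions $\psi_j$. Their supports are disjoint in $x$. Hence (2.15) gives

$$\Big\|K\sum_ja_j\psi_j\Big\|^2\lesssim\ell^{d-1}\delta^{1+2\alpha}\sum_ja_j^2\sim\varepsilon^2\sum_ja_j^2 .$$

By duality, $\sum_j\langle\psi_j,\phi_\iota\rangle^2\lesssim\sigma_\iota^2$. For independent random signs $\xi_j$, the Paley–Zygmund inequality then yields

$$\mathbb E\,R\Big(\sum_j\xi_j\psi_j\Big)\gtrsim\sum_{\iota,j}\langle\psi_j,\phi_\iota\rangle^2\ge\sum_j\|\psi_j\|_2^2\gtrsim\delta .$$

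On the other hand, $\sum_j\xi_j\psi_j=\sum_i(-1)^i\binom{n-1}i\,u1_{\Omega(s_ih_\xi)}$. This is a linear combination of $n$ members of $\mathcal E_1(A)$ with bounded coefficients. Since $\sqrt R$ is subadditive, $\sup_{\mathcal E_1(A)}R\gtrsim\delta$. ∎

For an orthonormal basis, the coefficient risk in the Proposition is the mean square error. So, when $\alpha>2k-\frac32$, shrinkage in any such basis misses the minimax rate on $\mathcal E_k(A)$ by a power of $\varepsilon$.

**Remark 1** For the planar Radon transform, the minimax error has order $\varepsilon^{4/5}(\log(1/\varepsilon))^{-2/5}$ for one edge and exactly $\varepsilon^{4/5}$ for two or more. For the Radon transform in $\mathbb R^3$, the two orders are $\varepsilon^{4/7}$ and $\varepsilon^{1/2}$. For the planar Bessel transform $B_5$, the orders are $\varepsilon^{2/7}$, $\varepsilon^{4/19}$ and $\varepsilon^{28/157}$ for $k=1,2,3$, and $\varepsilon^{4/23}$ for every $k\ge4$.

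**Remark 2** The proof uses $d\le4$ through the summability of $(1+|p|)^{-4}$ in $d-1$ variables, and we make no claim for $d\ge5$. The estimator is defined by a search over the image class, and we do not claim that it can be computed in polynomial time.

## References

[1] Batenkov, D., Goldman, G., Yomdin, Y., 2021, "Super-resolution of near-colliding point sources," Information and Inference, 10, pp. 515-572.

[2] Boucheron, S., Lugosi, G., Massart, P., 2013, "Concentration Inequalities," Oxford University Press, Oxford.

[3] Candès, E. J., Donoho, D. L., 2002, "Recovering edges in ill-posed inverse problems: optimality of curvelet frames," Ann. Statist., 30, pp. 784-842.

[4] Colonna, F., Easley, G., Guo, K., Labate, D., 2010, "Radon transform inversion using the shearlet representation," Appl. Comput. Harmon. Anal., 29, pp. 232-250.

[5] Donoho, D. L., 1992, "Superresolution via sparsity constraints," SIAM J. Math. Anal., 23, pp. 1309-1331.

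[6] Donoho, D. L., Johnstone, I. M., 1994, "Ideal spatial adaptation by wavelet shrinkage," Biometrika, 81, pp. 425-455.

[7] Goldenshluger, A., Tsybakov, A., Zeevi, A., 2006, "Optimal change-point estimation from indirect observations," Ann. Statist., 34, pp. 350-372.

[8] Guo, K., Labate, D., 2013, "Optimal recovery of 3D X-ray tomographic data via shearlet decomposition," Adv. Comput. Math., 39, pp. 227-255.

[9] Hu, L., 2014, "A lower bound theorem," American J. of Mathematics and Sciences, 3, No. 1.

[10] Hu, L., Liu, Y., 2013, "Shearlet approximations to the inverse of a family of linear operators," J. Inequal. Appl.

[11] Kolmogorov, A. N., Tikhomirov, V. M., 1961, "ε-entropy and ε-capacity of sets in functional spaces," Amer. Math. Soc. Transl. (2), 17, pp. 277-364.

[12] Tsybakov, A. B., 2009, "Introduction to Nonparametric Estimation," Springer, New York.

[13] Wu, Y., Yang, P., 2020, "Optimal estimation of Gaussian mixtures via denoised method of moments," Ann. Statist., 48, pp. 1981-2007.
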